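\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathscr{E}}
\newcommand{\Lim}{\mathscr{L}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\un}[1]{\langle #1\rangle}

\title[Sharp stability of iterated metric extrapolation]{Sharp stability of iterated metric extrapolation in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The metric extrapolation $\Ext^t(\nu_0,\nu_1)$ is known to be Lipschitz in $\nu_1$ and locally $1/2$-H\"older in $\nu_0$. We show that, in dimension $d\ge2$, these estimates remain optimal when they are composed any number of times. For the recursion $\rho_{n+2}=\Ext^t(\rho_n,\rho_{n+1})$ with $W_2(\rho_0,\rho_1)\le1$, we determine the modulus of continuity of $\rho_n$ in each starting measure, up to constants depending only on $t$. The H\"older exponent is halved every two steps. For $1<t<2$ the iterates converge, and the sharp modulus of the limit is $(\log\frac1\delta)^{-\beta}$ with $\beta=2\log_2\frac1{t-1}$. The case $t=4/3$ is the variational BDF2 scheme with zero energy.
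\end{abstract}

\maketitle

\section{Introduction}

Let $\PP(\R^d)$ be the space of probability measures with finite second moment, with the $2$-Wasserstein distance $W_2$. Fix $t>1$ and write
\[
a\coloneqq t-1,\qquad \theta\coloneqq a/t .
\]
The metric extrapolation of $\nu_0,\nu_1\in\PP(\R^d)$, introduced in \cite{GNT24,GNT25}, is the unique minimizer
\[
\Ext^t(\nu_0,\nu_1)\coloneqq\argmin_{\rho}\big\{t\,W_2^2(\rho,\nu_1)-a\,W_2^2(\rho,\nu_0)\big\}.
\]
It plays the role of the point $tx_1-ax_0$ in Euclidean space. It commutes with translations and with the dilations $D^\lambda(x)=\lambda x$, and by \cite[Proposition 4.10]{GNT24} it satisfies
\begin{equation}\label{eq:diss}
W_2(\nu_1,\Ext^t(\nu_0,\nu_1))\le a\,W_2(\nu_0,\nu_1).
\end{equation}

Kim, Kim and Natale \cite{KKN} use this operator to study the stability of Wasserstein projections in convex order. For the extrapolation itself they obtain
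\begin{align}
W_2(\Ext^t(\nu_0,\nu_1),\Ext^t(\nu_0,\tilde\nu_1))&\le 2t\,W_2(\nu_1,\tilde\nu_1),\label{eq:lip}\\
W_2^2(\Ext^t(\nu_0,\nu_1),\Ext^t(\tilde\nu_0,\nu_1))&\le ta\,\big(W_2(\nu_1,\nu_0)+W_2(\nu_1,\tilde\nu_0)\big)W_2(\nu_0,\tilde\nu_0);\label{eq:hol}
\end{align}
see \cite[Proposition 1 and Lemma 3]{KKN}. The second estimate goes back to \cite[Lemma 2.3]{GNT25}. We ask whether anything better is true when the operator is applied to its own output.

\subsection{Iterated extrapolation}
We call \emph{orbit} a sequence in $\PP(\R^d)$ such that
\begin{equation}\label{eq:orbit}
\rho_{n+2}=\Ext^t(\rho_n,\rho_{n+1}).
\end{equation}
An orbit $(\rho_n)_{n\ge0}$ is \emph{normalized} if $W_2(\rho_0,\rho_1)\le1$, which can always be arranged by a dilation. Then $W_2(\rho_n,\rho_{n+1})\le a^n$ by \eqref{eq:diss}. In particular, if $t<2$, every orbit has a limit, which we denote by $\Lim(\rho_0,\rho_1)$.

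For $t=4/3$, the recursion \eqref{eq:orbit} is the variational BDF2 scheme of Matthes and Plazotta \cite{MP} with zero energy. It is also the scheme of \cite{GNT24} with the metric extrapolation, again with zero energy and on the whole space. In Euclidean space, the iterates of BDF2 with zero energy are Lipschitz functions of the two starting values, uniformly in $n$. This is the classical zero-stability of the method.

Composing \eqref{eq:lip} and \eqref{eq:hol} gives much less, since a square root is lost every two steps. There is a reason to suspect that this is wasteful. By \cite[Theorem 1]{KKN}, for $n\ge1$ the optimal map from $\rho_n$ to $\rho_{n+1}$ is $t$-Lipschitz, and this rules out the elementary mechanism behind the square root (Remark \ref{rem:two}).

\subsection{Main results}
We prove that, for $d\ge2$, all these losses do occur. Consider normalized orbits, perturb $\rho_i$ by at most $\delta\le1$, where $i\in\{0,1\}$, and keep the other starting measure fixed. Then the largest possible change in $\rho_n$, for $n\ge2$, is comparable to
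\begin{equation}\label{eq:Omega}
\Omega^i_n(\delta)\coloneqq\max_{k\ge0,\ i+2k\le n}\big(a^{i+2k}+a^{i+2k+1}+\dots+a^n\big)\,\delta^{2^{-k}},
\end{equation}
with constants that depend only on $t$ (Theorem \ref{th:finite}). The optimal H\"older exponent of $\rho_i\mapsto\rho_n$ is therefore $2^{-\lfloor (n-i)/2\rfloor}$.

For $d\ge2$ and $1<t<2$, we deduce that the sharp modulus of continuity of $\Lim$ on normalized data is
\begin{equation}\label{eq:beta}
\Big(\log\frac1\delta\Big)^{-\beta},\qquad \beta\coloneqq2\log_2\frac1{t-1}.
\end{equation}
For BDF2, $\beta=2\log_23$. Any prescribed modulus of smaller order fails at a Baire generic pair of starting measures. H\"older continuity fails even for smooth densities, with the perturbation measured in any $C^p$ norm (Theorem \ref{th:limit}). In dimension one, by contrast, the Euclidean estimate holds unchanged (Proposition \ref{prop:oned}).

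The lower bounds come from two explicit orbits (Proposition \ref{prop:cascade}). Their atoms are arranged in nested clusters of four. Every two steps, four small rectangles collide and produce one rectangle, and an error $\varepsilon$ in the shape of the former becomes an error of order $\sqrt\varepsilon$ in the shape of the latter.

The continuity estimates we know of in this area concern a single step. Besides \cite{GNT25,KKN}, Alfonsi and Jourdain \cite{AJ} independently proved the counterparts of \eqref{eq:lip} and \eqref{eq:hol} for the backward projection in convex order. Di Marino, Farinelli and Naldi \cite{DFN} recently obtained Lipschitz and $1/2$-H\"older bounds for proximal maps. Barycenters with several signed weights are studied in \cite{TVS,JZ,GNT26}. Chains of collisions at many scales were used by Bressan and Nguyen \cite{BN} to show ill-posedness for multidimensional sticky particles. Our example is similar in spirit, but their dynamics is discontinuous, whereas each step of \eqref{eq:orbit} is locally H\"older continuous.

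\section{Metric extrapolation and balanced triples}

This section provides the tools for checking that a sequence is an orbit. A triple $(Y,X,Z)$ of bounded random vectors in $\R^d$ is \emph{balanced} if $(Y,Z)$ is an optimal coupling for $W_2$ and
\begin{equation}\label{eq:bal}
\E\,[\,tX-aY-Z\mid X,Z\,]=0 .
\end{equation}
We use the same word for the triple of their laws. The property is preserved by translations and dilations. The next lemma is a form of the barycentric characterization of the extrapolation in \cite[Theorem 3.3]{GNT25}; see also \cite{GJ}. We include the short proof.

\begin{lemma}\label{lem:cert}
If $(\nu_0,\nu_1,\rho)$ is balanced, then $\rho=\Ext^t(\nu_0,\nu_1)$. Conversely, if $\nu_0$ and $\nu_1$ are finitely supported, there is a balanced triple $(Y,X,T(X))$ with $Y\sim\nu_0$ and $X\sim\nu_1$, for some map $T$.
\end{lemma}

\begin{proof}
Given $\rho'\in\PP(\R^d)$, take $Z'\sim\rho'$ optimally coupled with $X$ and conditionally independent of $(Y,Z)$ given $X$. By \eqref{eq:bal}, $tX-aY-Z$ is orthogonal in $L^2$ to both $Z$ and $Z'$. Hence $F(V)\coloneqq t\E|V-X|^2-a\E|V-Y|^2$ satisfies $F(Z')-F(Z)=\E|Z'-Z|^2$. It follows that
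\[
tW_2^2(\rho',\nu_1)-aW_2^2(\rho',\nu_0)\ge F(Z')\ge F(Z)\ge tW_2^2(\rho,\nu_1)-aW_2^2(\rho,\nu_0).
\]

For the converse, choose a coupling $(Y,X)$ minimizing $\E|T(X)|^2$, where $T(X)\coloneqq tX-a\E[Y|X]$. The first order condition says that $\E[Y'\cdot T(X')]\le\E[Y\cdot T(X)]$ for every coupling $(Y',X')$ of $\nu_0$ and $\nu_1$. By gluing, every coupling of $\nu_0$ and $T_\#\nu_1$ has the form $(Y',T(X'))$. So $(Y,T(X))$ is optimal.
\end{proof}

\begin{remark}\label{rem:two}
Let $\nu_0$ be uniform on $\{\pm y\}$ and $\nu_1$ uniform on $\{\pm x\}$. The proof shows that the extrapolation is uniform on $\{\pm z\}$, where $tx-z$ is the projection of $tx$ onto the segment $[-ay,ay]$. If $|x|=1$, $|y|=\varepsilon$ and $x\perp y$, then moving $y$ by $\varepsilon^2x$ moves $z$ by an amount of order $\varepsilon$. This requires two very close atoms to separate at unit speed, which an orbit can only do in its first step.
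\end{remark}

Small balanced clusters can be attached to freely moving points.

\begin{lemma}\label{lem:super}
For $i$ in a finite set, let $y_i,x_i,z_i\in\R^d$ satisfy $z_i=tx_i-ay_i$, and let $(Y_i,X_i,Z_i)$ be balanced, with $|Y_i|\le r$ and $|Z_i|\le r'$. Suppose that
\begin{equation}\label{eq:super}
y_i\cdot(z_i-z_l)\ge r|z_i-z_l|+r'|y_i-y_l|+4rr'\qquad\text{for all }i\ne l .
\end{equation}
If $I$ is an independent random index, then $(y_I+Y_I,\,x_I+X_I,\,z_I+Z_I)$ is balanced.
\end{lemma}

\begin{proof}
Conditioning first on $(I,X_I,Z_I)$ gives \eqref{eq:bal}. By Kantorovich duality, there are continuous functions $\varphi_i,\psi_i$ on the supports of $Y_i,Z_i$ such that $\varphi_i(y)+\psi_i(z)\ge y\cdot z$, with equality on the support of $(Y_i,Z_i)$. Normalize them by $\varphi_i(\bar y)=\psi_i(\bar z)=\bar y\cdot\bar z/2$ at one point $(\bar y,\bar z)$ of that support. Then $\varphi_i,\psi_i\ge-\frac32rr'$. Set
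\[
\Phi(i,y)\coloneqq y_i\cdot z_i+z_i\cdot y+\varphi_i(y),\qquad \Psi(l,z)\coloneqq y_l\cdot z+\psi_l(z).
\]
The quantity $\Phi(i,y)+\Psi(l,z)-(y_i+y)\cdot(z_l+z)$ equals
\[
y_i\cdot(z_i-z_l)+(z_i-z_l)\cdot y+(y_l-y_i)\cdot z+\big[\varphi_i(y)+\psi_l(z)-y\cdot z\big].
\]
It is nonnegative for $i=l$. It is also nonnegative for $i\ne l$, by \eqref{eq:super}, since the bracket is at least $-4rr'$. It vanishes almost surely at $((I,Y_I),(I,Z_I))$. Every coupling of the laws of $y_I+Y_I$ and $z_I+Z_I$ lifts to a coupling of the laws of $(I,Y_I)$ and $(I,Z_I)$, so optimality follows.
\end{proof}

From now on we identify $\R^2$ with a coordinate plane of $\R^d$ whenever $d\ge2$. A \emph{configuration} is a map $G:\mathbb Z/4\mathbb Z\to\R^2$ with $G(i+2)=-G(i)$. We write $G=[G(1);G(2)]$ and $\un G\coloneqq\frac14\sum_i\dirac_{G(i)}$, where $\dirac_x$ is the Dirac mass at $x$. The last tool describes a configuration collapsing to a point. Its hypothesis ensures that $D^{1/\theta}_\#\un H$ is dominated by $\un G$ in convex order.

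\begin{lemma}\label{lem:collapse}
Let $G,H$ be configurations such that $H(j)/\theta=\alpha_jG(1)+\alpha_j'G(2)$ with $|\alpha_j|,|\alpha'_j|\le\frac12$ for $j=1,2$. Then $(\eta*\un G,\un H,\dirac_0)$ is balanced for every centered, compactly supported probability measure $\eta$.
\end{lemma}

\begin{proof}
Put $\alpha_{j+2}=-\alpha_j$ and $\alpha'_{j+2}=-\alpha'_j$. Let $J$ be uniform. Given $J=j$, let $I$ take the values $1,3$ with probabilities $\frac14\pm\frac12\alpha_j$, and the values $2,4$ with probabilities $\frac14\pm\frac12\alpha'_j$. Then $I$ is uniform and $a\E[G(I)|J]=tH(J)$. If $V\sim\eta$ is independent of $(I,J)$, the triple $(G(I)+V,H(J),0)$ is balanced.
\end{proof}

\section{Stability of the iterated extrapolation in one dimension}

Define times $s_m$, for $m\in\mathbb Z$, by
\[
s_0=0,\qquad s_{m+1}-s_m=a^m .
\]
They satisfy $s_{m+1}=1+as_m$ and $s_{m+2}=ts_{m+1}-as_m$. The solutions of the Euclidean recursion $x_{m+2}=tx_{m+1}-ax_m$ are thus $x_m=x_0+s_m(x_1-x_0)$. On the line, orbits have the same description. This is essentially the semigroup property of sticky particles established by Natile and Savar\'e \cite{NS}.

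\begin{proposition}\label{prop:oned}
If $d=1$, every orbit satisfies $\rho_n=\Ext^{s_n}(\rho_0,\rho_1)$ for $n\ge2$. For any two orbits and $n\ge2$,
\[
W_2(\rho_n,\tilde\rho_n)\le(s_n-1)W_2(\rho_0,\tilde\rho_0)+s_nW_2(\rho_1,\tilde\rho_1).
\]
\end{proposition}

\begin{proof}
Let $X_0,X_1$ be the quantile functions of $\rho_0,\rho_1$. The quantile function of $\Ext^s(\rho_0,\rho_1)$ is the $L^2(0,1)$ projection of $(1-s)X_0+sX_1$ onto the nondecreasing functions \cite[Section 4.1]{KKN}. By \cite{NS}, this projection is $K_s'$, where $K_s$ is the convex envelope of $H_s(u)\coloneqq\int_0^u((1-s)X_0+sX_1)$.

For fixed $u$, the map $s\mapsto K_s(u)$ is concave, being an infimum of affine functions. Therefore $Q\coloneqq tK_{s_{n+1}}-aK_{s_n}\ge K_{s_{n+2}}$. Moreover, $H_s(u)-K_s(u)$ is nonnegative, convex in $s$, and zero at $s=0$. If it vanishes at $s_{n+2}$, it vanishes on $[0,s_{n+2}]$, and then $Q(u)=K_{s_{n+2}}(u)$. On each interval in the complement of this contact set, $K_{s_{n+2}}$ is affine. Hence $K_{s_{n+2}}$ is the convex envelope of $Q$, and the first claim follows by induction. The second holds because the projection is non-expansive.
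\end{proof}

\section{A cascade of collisions in the plane}

Here we build the orbits that give all the lower bounds. Unless stated otherwise, positive constants depend only on $t$. It is convenient to start at time $-2$.

\begin{proposition}\label{prop:cascade}
Let $d\ge2$, $k\ge1$ and $0<\delta\le1$. There are two orbits $(\rho_n)_{n\ge-2}$ and $(\tilde\rho_n)_{n\ge-2}$, all of whose consecutive triples are balanced, with the following properties.
\begin{enumerate}
\item $\rho_{-1}=\tilde\rho_{-1}$, $\rho_1=\tilde\rho_1$ and $W_2(\rho_0,\tilde\rho_0)\le\delta$. For $n=-1,0$, both $W_2(\rho_n,\rho_{n+1})$ and $W_2(\tilde\rho_n,\tilde\rho_{n+1})$ are at most $1$.
\item For every $n\ge2k$,
\[
W_1(\rho_n,\tilde\rho_n)\ge c\,(a^{2k}+\dots+a^n)\,\delta^{2^{-k}}.
\]
\item For $n\ge0$ the measures are supported on at most $4^{k+1}$ points. If $t<2$, all the measures are supported in the unit ball.
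\item $\rho_{-2},\tilde\rho_{-2},\rho_{-1}$ have smooth densities. For every integer $p\ge0$ their $C^p$ norms are at most $M_p^k$, and $\|\rho_{-2}-\tilde\rho_{-2}\|_{C^p}\le M_p^k\delta$, where $M_p$ depends only on $t,d,p$.
\end{enumerate}
\end{proposition}

\subsection{One collision}
We use the configurations
\[
R(w,h)\coloneqq[(w,h);(-w,h)],\quad P(u,v)\coloneqq[(u,1);(-1,v)],\quad S\coloneqq[(1,-1);(1,1)].
\]
Thus $R(\zeta)$ lists the vertices of a rectangle and is linear in $\zeta$, while $P(o)$ is close to a cross when $o$ is small. Given a parameter $\kappa$ and vectors $o,N\in\R^2$, set
\[
Q(o,N)\coloneqq\frac1t\big(aP(o)+R(N)+\kappa S\big).
\]

\begin{lemma}\label{lem:collision}
Let $N,\xi,\zeta'\in\R^2$ with $0<|\xi|\le\frac12$ and $|\zeta'|\le\frac12$. Define
\[
o\coloneqq\zeta'-\xi,\qquad b\coloneqq\frac{N\cdot\xi}{|\xi|^2},\qquad \zeta\coloneqq N-b\xi .
\]
Suppose that $\zeta=(w,h)$ and $\zeta'=(w',h')$ have positive coordinates, that $0<b\le a/4$, and that $|\kappa/b-1|\le\min(w',h')$. Then the following triple is balanced:
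\[
\big(\un{P(o)}*\un{R(\zeta')},\ \un{Q(o,N)},\ \un{R(\zeta)}\big).
\]
\end{lemma}

The outgoing shape $\zeta$ is the projection of $N$ onto $(\zeta'-o)^\perp$. It is therefore very sensitive to the incoming shape $\zeta'$ when $\zeta'$ is close to $o$.

\begin{proof}
Write $\xi=(p,q)$. Since $\zeta\perp\xi$, we have $wp=-hq$. The affine functions $f_i(y)\coloneqq R(\zeta)(i)\cdot y-(-1)^iwp$ satisfy $f_{i+2}(-y)=f_i(y)$ and
\begin{align*}
f_1-f_2&=2w(y_1+p), & f_2-f_3&=2h(y_2+q),\\
f_1-f_4&=2h(y_2-q), & f_3-f_4&=2w(p-y_1).
\end{align*}
Let $\mathcal R_i$ be the rectangle with vertices $P(o)(i)+R(\zeta')(l)$, $l=1,\dots,4$; see Figure \ref{fig}.

On $\mathcal R_1$ we have $y_2\ge\frac12\ge|q|$, and $y_1\ge-p$ with equality on the left side. On $\mathcal R_2$ we have $y_1\le-\frac12\le-|p|$, and $y_2\ge-q$ with equality on the bottom side. Using the symmetry, we conclude that $f_i=\max_lf_l$ on $\mathcal R_i$ for every $i$, and that $f_i=f_{i+1}$ on one side $\Sigma_i$ of $\mathcal R_i$.

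Put $r\coloneqq\kappa/b$ and $U\coloneqq[(-p,r);(-r,-q)]$. The bound on $|r-1|$ gives $U(i)\in\Sigma_i$. So $U(i)=\tau_iA_i+(1-\tau_i)B_i$, where $A_i,B_i$ are the endpoints of $\Sigma_i$ and $\tau_i\in[0,1]$.

Let $I$ be uniform, and let $Y$ be a uniformly chosen vertex of $\mathcal R_I$. Set $J=I+1$ with probability $4\tau_Ib/a$ if $Y=A_I$, and with probability $4(1-\tau_I)b/a$ if $Y=B_I$. In all other cases set $J=I$. Each rectangle thus passes a fraction $b/a$ of its mass, with barycenter $U(i)$, to the next index. Consequently $J$ is uniform and
\[
a\,\E[Y|J=j]=aP(o)(j)+b\big(U(j-1)-U(j)\big)=\big(aP(o)+bR(\xi)+\kappa S\big)(j).
\]
Since $\zeta+b\xi=N$, the vectors $X\coloneqq Q(o,N)(J)$ and $Z\coloneqq R(\zeta)(J)$ satisfy \eqref{eq:bal}.

Finally, $f_J(Y)=\max_lf_l(Y)$ almost surely. Any coupling $(Y',J')$ with the same marginals as $(Y,J)$ therefore has
\[
\E[Y'\cdot R(\zeta)(J')]=\E f_{J'}(Y')\le\E f_J(Y)=\E[Y\cdot Z],
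\]
so $(Y,Z)$ is optimal.
\end{proof}

\begin{figure}
\begin{tikzpicture}[scale=1.6]
\draw[dashed,gray] (-1.45,0)--(1.45,0);
\draw[dashed,gray] (0,-1.45)--(0,1.45);
\foreach \x/\y/\i in {0.2/1/1,-1/0.25/2,-0.2/-1/3,1/-0.25/4}{
 \draw (\x-0.2,\y-0.25) rectangle (\x+0.2,\y+0.25);
 \node at (\x,\y) {\scriptsize$\mathcal R_{\i}$};
 \foreach \u in {-0.2,0.2}{\foreach \v in {-0.25,0.25}{\fill (\x+\u,\y+\v) circle (0.9pt);}}}
\draw[->,thick] (0,1)--(-0.35,1);
\draw[->,thick] (-1,0)--(-1,-0.35);
\draw[->,thick] (0,-1)--(0.35,-1);
\draw[->,thick] (1,0)--(1,0.35);
\end{tikzpicture}
\caption{The sixteen atoms of the first measure in Lemma \ref{lem:collision}, for $\xi$ close to $0$. The dashed lines separate the regions where the different $f_i$ are maximal. The arrows show the exchange of mass.}\label{fig}
\end{figure}

\subsection{The motion before and after a collision}
Given $o,N,\zeta\in\R^2$, define configurations
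\[
G_0\coloneqq P(o),\quad G_1\coloneqq Q(o,N),\quad G_2\coloneqq R(\zeta),\quad G_m\coloneqq G_0+s_m(G_1-G_0)\ \ (m<0).
\]
We continue this sequence for $m\ge3$ in one of two ways. The \emph{collapsing} sequence has $G_m\coloneqq0$. The \emph{surviving} sequence has $G_m\coloneqq G_1+s_{m-1}(G_2-G_1)$.

Put $\ell_m\coloneqq1+|s_m|$ and $N^*\coloneqq\frac a{\sqrt2}(1,1)$. We say that a sequence is \emph{$g$-free at $m$} if $G_{m+2}=tG_{m+1}-aG_m$ and
\begin{equation}\label{eq:gap}
G_m(i)\cdot\big(G_{m+2}(i)-G_{m+2}(l)\big)\ge g\,\ell_m\ell_{m+2}\qquad\text{for all }i\ne l .
\end{equation}

\begin{lemma}\label{lem:free}
There are constants $\kappa\in(0,a/8]$, $g>0$ and $B\ge1$ such that the following holds whenever $|o|\le\kappa$.
\begin{enumerate}
\item If $|N|,|\zeta|\le\kappa$, the collapsing sequence is $g$-free at every $m<0$, and $(G_1,G_2)$ satisfies the hypothesis of Lemma \ref{lem:collapse}.
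\item If $N=N^*$ and $|\zeta-N^*|\le\kappa$, the surviving sequence is $g$-free at every $m\ne0$.
\end{enumerate}
In both cases $|G_m(i)|\le B\ell_m$ for all $m$ and $i$.
\end{lemma}

\begin{proof}
The linear recursion at the stated indices and the last bound follow from the definitions. Call reference sequence the one obtained for $\kappa=0$ and $o=0$, with $N=\zeta=0$ in case (1) and $N=\zeta=N^*$ in case (2). Each $G_m(i)$ differs from its reference value by at most $C\kappa\ell_m$, uniformly in $m$. So it suffices to prove \eqref{eq:gap} for the reference sequences, and then to take $\kappa$ small.

(1) For $m\le1$ the reference sequence is $(1-s_m/t)P(0)$, and $1-s_m/t\ge c\ell_m$. This gives \eqref{eq:gap} for $m<0$. The hypothesis of Lemma \ref{lem:collapse} holds for small $\kappa$, because $G_1=\theta P(0)+O(\kappa)$ and $G_2=O(\kappa)$.

(2) In complex notation the reference sequence is $G_m(j)=\mathrm i^j\gamma_m$, where
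\[
\gamma_0=1,\quad\gamma_1=\theta(1+e^{-\mathrm i\pi/4}),\quad\gamma_2=ae^{-\mathrm i\pi/4},\quad \gamma_m=\gamma_0+s_m(\gamma_1-\gamma_0)\ \ (m\in\mathbb Z).
\]
These points lie in order on a line that misses the origin, so $|\gamma_m|\ge c\ell_m$. Let $\alpha_m\in(0,\pi)$ be the angle between $\gamma_m$ and $\gamma_{m+1}$. Then $\alpha_0=\alpha_1=\pi/8$. Since $\det(\gamma_m,\gamma_n)$ is proportional to $s_n-s_m$, we have the cross-ratio identity
\[
\frac{\sin(\alpha_{m-1}+\alpha_m)}{\sin\alpha_{m-1}}\cdot\frac{\sin(\alpha_m+\alpha_{m+1})}{\sin\alpha_{m+1}}
=\frac{(s_{m+1}-s_{m-1})(s_{m+2}-s_m)}{(s_m-s_{m-1})(s_{m+2}-s_{m+1})}=\frac{t^2}{a}\ge4 .
\]
Both factors on the left are positive. If $\alpha_m\le\alpha<\pi$, then
\[
\sin(\alpha_m+\alpha)/\sin\alpha=\cos\alpha_m+\sin\alpha_m\cot\alpha\le2\cos\alpha_m<2 .
\]
Hence $\alpha_{m-1}$ and $\alpha_{m+1}$ cannot both be at least $\alpha_m$. Starting from $\alpha_0=\alpha_1$, we get $\alpha_1>\alpha_2>\cdots$ and $\alpha_0>\alpha_{-1}>\cdots$. For $m\ne0$, the angle $\phi=\alpha_m+\alpha_{m+1}$ is therefore at most $\pi/8+\max(\alpha_{-1},\alpha_2)<\pi/4$. The left side of \eqref{eq:gap} is at least $|\gamma_m||\gamma_{m+2}|(\cos\phi-\sin\phi)$, which concludes the proof.
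\end{proof}

\subsection{Tuning successive collisions}
The constant $\kappa$ is now fixed. Given $k\ge1$, let $N_0,\dots,N_{k-1}$ be alternately $\frac\kappa5(1,2)$ and $\frac\kappa5(2,1)$, and let $N_k\coloneqq N^*$. All these vectors have coordinates at least $\kappa/5$ and norm in $[\kappa/3,a]$. The sine of the angle between two consecutive ones is at least $1/\sqrt{10}$.

\begin{lemma}\label{lem:tune}
Let $\Lambda$ be large enough in terms of $t$, and let $\varepsilon>0$ be small enough in terms of $t$ and $\Lambda$. For all $k\ge1$ and $\delta\in(0,1]$ there are vectors $\zeta_j,\tilde\zeta_j$ $(0\le j\le k)$ and $o_j$ $(1\le j\le k)$ with the following properties, where $\Delta_j\coloneqq\tilde\zeta_j-\zeta_j$ and $c_0\coloneqq\kappa/(250a)$.
\begin{enumerate}
\item $|\zeta_j-N_j|\le\kappa/10$, $|\tilde\zeta_j-N_j|\le\kappa/10$ and $|o_j|\le\kappa$.
\item $|\Delta_0|=\varepsilon\delta$, and $c_0\sqrt{\varepsilon|\Delta_{j-1}|}\le|\Delta_j|\le\sqrt{\varepsilon|\Delta_{j-1}|}$ for $j\ge1$.
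\item For $j\ge1$ the triple
\[
\big(\un{P(o_j)}*\un{R(\zeta_{j-1}/\Lambda)},\ \un{Q(o_j,N_j)},\ \un{R(\zeta_j)}\big)
\]
is balanced. So is the triple obtained by replacing $\zeta_{j-1},\zeta_j$ with $\tilde\zeta_{j-1},\tilde\zeta_j$ and keeping the same $o_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $j$, with the additional hypothesis
\begin{equation}\label{eq:dir}
|\Delta_j\cdot N_j|\le\tfrac1{10}|\Delta_j||N_j| .
\end{equation}
To start, take $\zeta_0=N_0$ and $\Delta_0\perp N_0$ of length $\varepsilon\delta$.

Let $j\ge1$, and write $|\Delta_{j-1}|=\varepsilon x^2$. By (2), $0<x\le1$. Put
\[
N\coloneqq N_j,\qquad D\coloneqq\Delta_{j-1}/\Lambda,\qquad\lambda\coloneqq5ax/\Lambda,
\]
so that
\begin{equation}\label{eq:ratios}
\frac{|D|}{\lambda}=\frac{\varepsilon x}{5a},\qquad\frac{|D|}{\lambda^2}=\frac{\varepsilon\Lambda}{25a^2}.
\end{equation}
We may assume that $\lambda\le1/200$ and $|D|\le\lambda/2$. From \eqref{eq:dir} at $j-1$ and the angle between $N_{j-1}$ and $N$, we get
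\[
|N\cdot D|\ge\Big(\sqrt{\tfrac{99}{1000}}-\tfrac1{10}\Big)|N||D|\ge\tfrac\kappa{15}|D| .
\]

Since $\kappa\lambda\le|N|$, we can choose $\xi$ with $|\xi|=\lambda$ and $N\cdot\xi=\kappa\lambda^2$. Set $\tilde\xi\coloneqq\xi+D$, so that $\lambda/2\le|\tilde\xi|\le2\lambda$, and set $\tilde b\coloneqq N\cdot\tilde\xi/|\tilde\xi|^2$. Define
\[
o_j\coloneqq\frac{\zeta_{j-1}}\Lambda-\xi=\frac{\tilde\zeta_{j-1}}\Lambda-\tilde\xi,\qquad\zeta_j\coloneqq N-\kappa\xi,\qquad\tilde\zeta_j\coloneqq N-\tilde b\tilde\xi .
\]
We have $(\tilde b-\kappa)|\tilde\xi|^2=N\cdot D-\kappa(2\xi\cdot D+|D|^2)$, and the last term is at most $3\kappa\lambda|D|$ in absolute value. Hence
\begin{equation}\label{eq:b}
\tfrac\kappa{20}|D|\le|\tilde b-\kappa|\,|\tilde\xi|^2\le2a|D| .
\end{equation}
Since $\Delta_j=-(\tilde b-\kappa)\tilde\xi-\kappa D$, it follows that
\[
\frac\kappa{50}\frac{|D|}\lambda\le|\Delta_j|\le5a\frac{|D|}\lambda .
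\]
By \eqref{eq:ratios}, this is (2).

By \eqref{eq:ratios} and \eqref{eq:b} we also have $|\tilde b-\kappa|\le\varepsilon\Lambda/a$. For $\varepsilon$ small, this gives
\[
0<\tilde b\le2\kappa\le a/4,\qquad|\kappa/\tilde b-1|\le\kappa/(10\Lambda).
\]
Thus $|\zeta_j-N|+|\tilde\zeta_j-N|\le5\kappa\lambda\le\kappa/40$. As $|o_j|\le7a/\Lambda$, (1) holds for large $\Lambda$. The vectors $\zeta_{j-1}/\Lambda$ and $\tilde\zeta_{j-1}/\Lambda$ have coordinates at least $\kappa/(10\Lambda)$ and norm at most $2a/\Lambda\le\frac12$. So Lemma \ref{lem:collision} applies, once with $b=\kappa$ and once with $b=\tilde b$, and gives (3).

Finally, $\zeta_j$ and $\tilde\zeta_j$ both solve $\zeta\cdot(\zeta-N)=0$. Subtracting the two equations,
\[
|\Delta_j\cdot N|=|\Delta_j\cdot(\zeta_j+\tilde\zeta_j-2N)|\le\tfrac\kappa{40}|\Delta_j|,
\]
which implies \eqref{eq:dir}. None of the conditions imposed on $\Lambda$ and $\varepsilon$ depends on $j$, $k$ or $\delta$.
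\end{proof}

Iterating (2), we obtain
\begin{equation}\label{eq:Deltak}
c_0^2\,\varepsilon\,\delta^{2^{-k}}\le|\Delta_k|\le\varepsilon .
\end{equation}

\subsection{Assembling the orbits}

\begin{proof}[Proof of Proposition \ref{prop:cascade}]
For $1\le j\le k$, let $(G^j_m)_m$ be the sequence with parameters $(o_j,N_j,\zeta_j)$. We take it collapsing if $j<k$ and surviving if $j=k$. Lemma \ref{lem:free} applies to each of them.

The level $j=0$ only serves to introduce the perturbation. Define
\[
G^0_1\coloneqq\tfrac4\theta R(N_0),\quad G^0_2\coloneqq R(\zeta_0),\quad G^0_0\coloneqq\tfrac1a(tG^0_1-G^0_2),\quad G^0_m\coloneqq0\ \ (m\ge3).
\]
Each coordinate of $\zeta_0$ lies between $\frac12$ and $\frac32$ times that of $N_0$. Hence $(G^0_1,G^0_2)$ satisfies the hypothesis of Lemma \ref{lem:collapse}, with coefficients at most $3/8$ in absolute value. Also, $G^0_0=R(u,v)$ and $G_2^0=R(w,h)$, with $u,v,w,h$ bounded below by a positive constant. For $m=0$ the left side of \eqref{eq:gap} is at least $2\min(uw,vh)$. After decreasing $g$ and increasing $B$, the sequence $G^0$ is thus $g$-free at $0$ and satisfies $|G^0_m(i)|\le B\ell_m$.

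Let $L_j\coloneqq c_1a^{2k}\Lambda^{j-k}$ for $-1\le j\le k$, where $c_1\le1$ is a small constant. Fix a smooth even probability density $\eta$ supported in the unit ball of $\R^d$. Put $\eta_{-2}\coloneqq D^{L_{-1}}_\#\eta$, $\eta_{-1}\coloneqq D^\theta_\#\eta_{-2}$, and $\eta_n\coloneqq\dirac_0$ for $n\ge0$. For $n\ge-2$ define
\[
\rho_n^{-1}\coloneqq\eta_n,\qquad\rho^j_n\coloneqq\rho_n^{j-1}*\un{L_jG^j_{n+2-2j}}\ \ (0\le j\le k),\qquad\rho_n\coloneqq\rho^k_n .
\]
So level $j$ is a rectangle at time $n=2j$. Define $\tilde G^j_m$ and $\tilde\rho_n$ in the same way, with $\tilde\zeta_j$ in place of $\zeta_j$. The constants are chosen in the order $\Lambda$, $\varepsilon$, $c_1$.

\smallskip
\emph{Step 1: the triples are balanced.} The argument is the same for both sequences. Fix $n$, and write $\mathcal T^j\coloneqq(\rho^j_n,\rho^j_{n+1},\rho^j_{n+2})$. We claim that if $\mathcal T^{j-1}$ is balanced and $G^j$ is $g$-free at $m\coloneqq n+2-2j$, then $\mathcal T^j$ is balanced.

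Since $s_{m+2}=t+a^2s_m$, we have $\ell_{m+2}\le A\ell_m$ for all $m$, with $A\coloneqq1+t+a^2$. Assume $\Lambda\ge2A$, and put $\tau\coloneqq2AB/\Lambda$. Then $\rho^{j-1}_n$ is supported in the centered ball of radius
\[
\sum_{p\ge1}L_j\Lambda^{-p}B\ell_{m+2p}\le\tau L_j\ell_m .
\]
In the same way, $\rho^{j-1}_{n+2}$ is supported in the centered ball of radius $\tau L_j\ell_{m+2}$. Apply Lemma \ref{lem:super} to the points $L_jG^j_m(i)$, $L_jG^j_{m+1}(i)$, $L_jG^j_{m+2}(i)$ and four copies of $\mathcal T^{j-1}$. Condition \eqref{eq:super} holds as soon as $g\ge4B\tau+4\tau^2$, which is true for large $\Lambda$. This proves the claim.

It remains to find, for each $n$, a level where this induction can start.
\begin{itemize}
\item If $n=-2$, then $\mathcal T^{-1}$ is the triple of laws of $(Y,\theta Y,0)$ with $Y\sim\eta_{-2}$, which is balanced. Level $0$ has $m=0$, and the higher levels have $m<0$.
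\item If $n=2j-1$ with $0\le j<k$, then $\mathcal T^j=(\eta_n*\un{L_jG^j_1},\un{L_jG^j_2},\dirac_0)$ is balanced by Lemma \ref{lem:collapse}. The higher levels have $m<0$.
\item If $n=2j-2$ with $1\le j\le k$, then $\mathcal T^j$ is the triple in Lemma \ref{lem:tune}(3), dilated by $L_j$. The higher levels have $m<0$.
\item If $n\ge2k-1$, then $\mathcal T^{k-1}=(\dirac_0,\dirac_0,\dirac_0)$, and level $k$ has $m\ge1$.
\end{itemize}
In every case $\mathcal T^k$ is balanced. By Lemma \ref{lem:cert}, both sequences are orbits.

\smallskip
\emph{Step 2: properties (1), (3) and (4).} For $j\ge1$ and $m\le1$, the configuration $G^j_m$ does not involve $\zeta_j$. So at times $n\le1$ the two orbits can differ only at level $0$. There they agree for $n=\pm1$. The atoms are displaced by $L_0\varepsilon\delta\le\delta$ for $n=0$, and by $L_0\varepsilon\delta/a$ for $n=-2$.

Since $\Lambda\ge2a^2$, we have $L_ja^{-2j}\le c_12^{j-k}$. Moreover $|G^j_{m+1}(i)-G^j_m(i)|\le Ca^m$ for $m\le2$. Summing over the levels gives $W_2(\rho_n,\rho_{n+1})\le Cc_1$ for $n=-1,0$. If $a<1$, then $\ell_m\le Ca^{-2j}$ for all $m\ge-2j$, so every $\rho_n$ is supported in the centered ball of radius $Cc_1$. The same bounds hold for $\tilde\rho_n$. Taking $c_1$ small proves (1) and (3).

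For (4), the three measures are convolutions of probability measures with dilates of $\eta$, by factors at least $\theta L_{-1}\ge c^k$. This bounds their $C^p$ norms. The bound on the difference follows from the displacement found above and the $C^{p+1}$ norm of $\eta_{-2}$.

\smallskip
\emph{Step 3: property (2).} Let $n\ge2k$ and $m\coloneqq n+2-2k\ge2$. Then $\rho_n=\un{L_kG^k_m}$, $\tilde\rho_n=\un{L_k\tilde G^k_m}$ and
\[
\tilde G^k_m-G^k_m=s_{m-1}R(\Delta_k).
\]
Adding \eqref{eq:gap} for $(i,l)$ and $(l,i)$ shows that the points of $G^k_m$ are at mutual distance at least $g\ell_m/B$. Each of them is displaced by $s_{m-1}|\Delta_k|\le\varepsilon\ell_m$. If $\varepsilon\le g/(2B)$, every atom of $\tilde\rho_n$ is therefore at distance exactly $L_ks_{m-1}|\Delta_k|$ from the support of $\rho_n$. Since $L_ks_{m-1}=c_1(a^{2k}+\dots+a^n)$, we conclude by \eqref{eq:Deltak}.
\end{proof}

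\section{Stability of the iterated extrapolation in higher dimensions}

\subsection{Stability after a finite number of steps}
For $i\in\{0,1\}$, let $\omega^i_n(\delta)$ be the supremum of $W_2(\rho_n,\tilde\rho_n)$ over all pairs of normalized orbits in $\PP(\R^d)$ with
\[
W_2(\rho_i,\tilde\rho_i)\le\delta,\qquad\rho_{1-i}=\tilde\rho_{1-i}.
\]
Recall the quantity $\Omega_n^i$ from \eqref{eq:Omega}.

\begin{theorem}\label{th:finite}
For every $t>1$ there are $c,C>0$ such that, for all $d\ge2$, $n\ge2$, $i\in\{0,1\}$ and $0<\delta\le1$,
\[
c\,\Omega^i_n(\delta)\le\omega^i_n(\delta)\le C\,\Omega^i_n(\delta).
\]
The bound $W_2(\rho_n,\tilde\rho_n)\le C\Omega^0_n(\delta)$ remains valid for normalized orbits when both starting measures are perturbed by at most $\delta$.
\end{theorem}

\begin{proof}
For the lower bound we treat each term of the maximum in \eqref{eq:Omega} separately. The term $k=0$ comes from Dirac masses, which follow the Euclidean recursion. They give $\omega^0_n(\delta)\ge(s_n-1)\delta$ and $\omega^1_n(\delta)\ge s_n\delta$, and for $n\ge2$ both coefficients are comparable to $a^i+\dots+a^n$. For $k\ge1$ we use $W_2\ge W_1$ and the orbits of Proposition \ref{prop:cascade}, started at time $0$ if $i=0$ and at time $-1$ if $i=1$.

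For the upper bound, set $e_n\coloneqq W_2(\rho_n,\tilde\rho_n)$ and $r_n\coloneqq e_n/a^n$. We only assume that $e_0,e_1\le\delta$, and that $e_0=0$ if $i=1$. By \eqref{eq:diss}, \eqref{eq:lip} and \eqref{eq:hol},
\[
e_{n+2}\le2te_{n+1}+\sqrt{ta(2a^n+e_n)e_n}\,.
\]
Hence, for some constant $K\ge\max(1,1/a)$,
\begin{equation}\label{eq:rec}
r_{n+2}\le K\big(r_{n+1}+r_n+\sqrt{r_n}\big).
\end{equation}
Put $K_0\coloneqq4K^2$. Choose $K_1$ with $K(K_0+\sqrt{K_1})\le K_1/2$, and then $\sigma>0$ with $K(K_0+K_1)\sigma\le\frac12$. Consider the nondecreasing sequence $b_n\coloneqq\delta^{2^{-\lfloor(n-i)/2\rfloor}}$. We claim that, as long as $b_n\le\sigma$,
\[
r_n\le K_0b_n\quad\text{if $n-i$ is even},\qquad r_n\le K_1b_n\quad\text{if $n-i$ is odd}.
\]
This is true for $n=0,1$. Suppose that $b\coloneqq b_{n+2}\le\sigma$, and note that $b_n=b^2$. If $n-i$ is even, then $b_{n+1}=b^2$, and \eqref{eq:rec} gives
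\[
r_{n+2}\le K\big((K_0+K_1)\sigma+2K\big)b\le K_0b .
\]
If $n-i$ is odd, then $b_{n+1}=b$, and
\[
r_{n+2}\le K\big(K_0+K_1\sigma+\sqrt{K_1}\big)b\le K_1b .
\]
The claim follows by induction. It gives $e_n\le Ca^nb_n\le C\Omega^i_n(\delta)$ when $b_n\le\sigma$.

If $b_n>\sigma$, let $m\ge i$ be the first index with $b_m>\sigma$. It has the form $m=i+2k\le n$. We have $r_m\le C$, by assumption if $k=0$, and by \eqref{eq:rec} and the claim otherwise. By \eqref{eq:diss} and the triangle inequality,
\[
e_n\le e_m+2\sum_{l=m}^{n-1}a^l\le C(a^m+\dots+a^n)\le\frac C\sigma\,\Omega^i_n(\delta).\qedhere
\]
\end{proof}

\begin{remark}
The exponents $2^{-\lfloor(n-i)/2\rfloor}$ also occur with a strongly convex energy. For the energy $\frac12\int|x|^2\,\mathrm d\rho$ and a time step $0<\tau<\frac12$, the scheme of \cite{MP} reads
\[
\rho_{n+2}=\argmin_\rho\Big\{\tfrac43W_2^2(\rho,\rho_{n+1})-\tfrac13W_2^2(\rho,\rho_n)+\tfrac{2\tau}3\textstyle\int|x|^2\,\mathrm d\rho\Big\}.
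\]
Let $0<z_-<z_+$ be the roots of $(1+\frac{2\tau}3)z^2-\frac43z+\frac13$. Expanding the squares shows that the dilates of $\rho_n$ by $z_+^{-n}$ form an orbit with $t=1+z_-/z_+$. So Theorem \ref{th:finite} applies when $d\ge2$, although the exact gradient flow is a contraction.
\end{remark}

\subsection{Stability of the limit}
We equip $\PP(\R^d)^2$ with the complete metric $\mathsf d$ given by the maximum of the two $W_2$ distances.

\begin{theorem}\label{th:limit}
Let $d\ge2$ and $1<t<2$, and let $\beta$ be as in \eqref{eq:beta}.
\begin{enumerate}
\item Let $0<\delta\le1/e$. Two normalized orbits whose starting pairs are at distance at most $\delta$ satisfy
\[
\sup_nW_2(\rho_n,\tilde\rho_n)\le C\big(\log\tfrac1\delta\big)^{-\beta}.
\]
There are two such orbits, finitely supported in the unit ball and with $\rho_1=\tilde\rho_1$, for which
\[
W_1\big(\Lim(\rho_0,\rho_1),\Lim(\tilde\rho_0,\rho_1)\big)\ge c\big(\log\tfrac1\delta\big)^{-\beta}.
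\]
\item Let $\omega$ be a positive function with $\omega(\delta)=o\big((\log\frac1\delta)^{-\beta}\big)$ as $\delta\to0$. For all $\mathbf p$ in a dense $G_\delta$ subset of $\PP(\R^d)^2$,
\[
\limsup_{\delta\to0}\ \sup_{\mathsf d(\mathbf p,\mathbf p')<\delta}\frac{W_2(\Lim(\mathbf p),\Lim(\mathbf p'))}{\omega(\delta)}=\infty .
\]
\item There are smooth probability densities $f_k,\tilde f_k,h_k$, supported in a fixed ball and bounded in every $C^p$ uniformly in $k$, such that for all $p\ge0$ and $\alpha>0$,
\[
\|f_k-\tilde f_k\|_{C^p}\to0\qquad\text{and}\qquad\frac{W_1\big(\Lim(f_k,h_k),\Lim(\tilde f_k,h_k)\big)}{\|f_k-\tilde f_k\|_{C^p}^\alpha}\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $a^2=2^{-\beta}$, we have
\[
a^{2k}\delta^{2^{-k}}=\big(\log\tfrac1\delta\big)^{-\beta}u^\beta e^{-u},\qquad u\coloneqq2^{-k}\log\tfrac1\delta .
\]
The function $u^\beta e^{-u}$ is bounded and $a<1$, so the upper bound follows from Theorem \ref{th:finite}. For the lower bound, choose $k\ge1$ such that $u\in[\frac12,1)$, and let $n\to\infty$ in Proposition \ref{prop:cascade}(2).

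\smallskip
For the other two points we place a light copy of the cascade next to a given orbit. Let $(\mu_n)$ and $(\rho_n)$ be orbits with balanced consecutive triples, all supported in the centered ball of radius $r\ge1$. Let $|v|=6r$ and $0<m<1$. Then
\begin{equation}\label{eq:mix}
(1-m)\mu_n+m\,\rho_n*\dirac_v
\end{equation}
is an orbit. Indeed, after a translation this is Lemma \ref{lem:super} for the two fixed points $\pm v/2$, and \eqref{eq:super} reads $18r^2\ge16r^2$. Recall also that $W_1$ depends only on the difference of its arguments. So replacing $\rho_n$ by $\tilde\rho_n$ changes \eqref{eq:mix} by exactly $mW_1(\rho_n,\tilde\rho_n)$ in $W_1$.

\smallskip
(2) By (1) and scaling, $\Lim$ is continuous. For an integer $M\ge1$, let $F_M$ be the set of $\mathbf p$ such that
\[
W_2(\Lim(\mathbf p),\Lim(\mathbf p'))\le M\omega(\delta)\qquad\text{whenever }\mathsf d(\mathbf p,\mathbf p')<\delta<1/M .
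\]
This set is closed. By Baire's theorem, it suffices to show that its interior is empty.

Otherwise, $F_M$ contains a neighborhood of a pair $(\mu_0,\mu_1)$ of finitely supported measures. By Lemma \ref{lem:cert}, the triples of the orbit $(\mu_n)$ are balanced, and each $\mu_n$ with $n\ge1$ is an image of $\mu_1$. The masses of the atoms are thus bounded below. The second moments are bounded because the orbit converges. Hence the whole orbit is supported in one ball, and we can use \eqref{eq:mix}.

Fix $m$ so small that the starting pair of \eqref{eq:mix} lies in $F_M$ for all $\rho_0,\rho_1$ supported in the unit ball. Inserting the two orbits used in (1), with $\delta/2$ in place of $\delta$, we get
\[
m\,c\big(\log\tfrac2\delta\big)^{-\beta}\le M\omega(\delta)
\]
for all small $\delta$. This contradicts the assumption on $\omega$.

\smallskip
(3) Let $\mu_n$ be constantly equal to a smooth density in the unit ball. Its triples are the laws of $(X,X,X)$, so they are balanced. Use \eqref{eq:mix} with $m=e^{-k^2}$ and the two orbits of Proposition \ref{prop:cascade} for $\delta_k\coloneqq\exp(-2^k)$. Let $f_k,\tilde f_k$ be the resulting densities at time $-2$, and $h_k$ the common density at time $-1$.

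Since $e^{-k^2}M_p^k$ is bounded in $k$, these densities are bounded in $C^p$, and $\|f_k-\tilde f_k\|_{C^p}=O(\delta_k)$. The $W_1$ distance between the limits is at least $ce^{-k^2}a^{2k}$. The ratio of this quantity to $\delta_k^\alpha$ tends to infinity for every $\alpha>0$.
\end{proof}

\begin{remark}
Theorem \ref{th:limit} is compatible with the convergence results of \cite{MP,GNT24}. An orbit stays within $W_2(\rho_0,\rho_1)/(2-t)$ of $\rho_0$, and in those results $W_2(\rho_0,\rho_1)$ tends to zero with the time step. What fails is any H\"older control, uniform in $n$, of the distance between two discrete solutions by the distance between their starting values. Note also that the densities in point (3) have disconnected supports. We do not know whether the modulus improves for densities bounded above and below on a convex set, which is the class used in \cite{KKN} for the forward projection.
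\end{remark}

\end{document}
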